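# LARGE DEVIATIONS OF THE INTEGRATED SQUARED ERROR AND THE EXACT HANSON–WRIGHT EXPONENT FOR MATRICES WITH SMALL ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact tail exponent is found for quadratic forms in i.i.d. sub-Gaussian variables whose matrices have uniformly small rows and a negligible diagonal. It is the infimal convolution of a Gaussian exponent and a mean-field exponent. For the trigonometric series regression estimator of degree $N\to\infty$, $N=o(n)$, this gives the logarithmic upper tail of the stochastic part of the integrated squared error, from moderate deviations to the Bahadur scale. At speed $N$, the rate function is the Gaussian one if and only if $N^2/n\to0$ or the errors are strictly sub-Gaussian.

2020 *Mathematics Subject Classification.* 60F10, 62G08, 62G10.

Consider the regression model
$$Y_j=\mu(x_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$
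with i.i.d. errors of mean $0$ and variance $1$. The design is generated by a positive continuous density $p$ on $[-\pi,\pi]$, so that $x_0=-\pi$ and $\int_{-\pi}^{x_j}p=j/n$. Put $\Delta_j=x_j-x_{j-1}$, $d=2N+1$ and $K_N(x)=(2\pi)^{-1}\sum_{|r|\le N}e^{irx}$. The trigonometric series estimator and its normalized stochastic error are
$$\mu_{nN}(x)=\sum_{j=1}^nY_j\Delta_jK_N(x-x_j),\qquad U_{nN}=\frac{n}{2\pi d}\int_{-\pi}^{\pi}(\mu_{nN}-E\mu_{nN})^2dx.\tag{2}$$

Nadaraya [1] proved that $U_{nN}$ is asymptotically normal when $p$ is continuously differentiable, $E\varepsilon_1^4<\infty$ and $N^2\ln N/n\to0$, and he based a goodness-of-fit test on it. A central limit theorem does not give the probability that the error exceeds its mean by a fixed factor, nor the size of a small $p$-value. We study these probabilities, assuming throughout that the errors are sub-Gaussian:
$$v:=\sup_{\theta\ne0}\frac{2\Lambda(\theta)}{\theta^2}<\infty,\qquad \Lambda(\theta)=\ln Ee^{\theta\varepsilon_1}.\tag{3}$$
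Always $v\ge1$, and the errors are called *strictly sub-Gaussian* if $v=1$. Every law with a nonzero third moment has $v>1$.

The question concerns the tail of a quadratic form $\varepsilon^\top A\varepsilon$. Large deviations of Gaussian forms are treated in [2], [3]. For sub-Gaussian variables, the Hanson–Wright inequality [4], [5] bounds the probability of a deviation $t$ by $2e^{-ch}$, where $h=\min(t/\|A\|,\,t^2/\|A\|_F^2)$ and $c$ is an unspecified constant. The explicit bound of [6] for nonnegative forms replaces the variance by $v$.

Exact exponents are known on either side of the scale $t\asymp\|A\|_F^2/\|A\|$. Below it lie moderate deviations, with a quadratic rate (see [7] for Toeplitz forms). Above it, the theory of nonlinear large deviations leads to a mean-field problem [8]–[11]. For the estimator (2), the scale in between is exactly that of a deviation by a fixed factor. To our knowledge, the exponent there was not known for general sub-Gaussian errors.

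Theorem 1 gives one formula for all three ranges, for symmetric matrices with small rows and a negligible diagonal. The deviation is shared between a change of covariance, priced as for Gaussian errors, and a shift of means, priced by the Cramér transform. Theorems 2 and 3 evaluate the formula for (2) when $N\to\infty$ and $N=o(n)$. A similar competition between delocalized and localized mechanisms occurs for the top eigenvalue of a Wigner matrix [12], [13].

Two tools are borrowed. One is Eldan's decomposition of a measure [11], in the Gaussian-channel form of [14]. The other is sequential exponential tilting, as in [15]. We combine them through a Cholesky factorization, which recovers the Gaussian determinant that mean-field bounds treat as an error.

Denote by $\Lambda^*$ the Legendre transform of $\Lambda$, and put $L(u)=\sum_i\Lambda^*(u_i)$ for $u\in\mathbb R^n$. Then
$$\Lambda(s)\sim\Lambda^*(s)\sim s^2/2\quad(s\to0),\qquad \inf_{s\ne0}\Lambda^*(s)/s^2=1/(2v).\tag{4}$$
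We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $A_i$ for the $i$th row of $A$. The law of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is $P$, and $H(\nu)$ is the entropy of $\nu$ relative to $P$. Finally, $g$ is a standard normal vector independent of everything else.

**Lemma 1.** *Let $H=H(\nu)<\infty$ and $m=E_\nu\varepsilon$. The following hold with $C$ depending only on $v$.*

(i) *If each $\theta_i$ is a function of $\varepsilon_{i+1},\dots,\varepsilon_n$ of at most linear growth, then*
$$E_\nu\sum_i\big(\theta_i\varepsilon_i-\Lambda(\theta_i)\big)\le H,\qquad (E_\nu\langle\theta,\varepsilon\rangle)^2\le2vH\,E_\nu|\theta|^2 .$$
*In particular, $|m|^2\le2vL(m)\le2vH$.*

(ii) *For $c\in\mathbb R^n$, $\ \big|E_\nu\sum c_i(\varepsilon_i^2-1)\big|\le C\big(|c|\sqrt H+H\max|c_i|\big)$.*

(iii) *If $f\ge0$ is convex and $\ell$-Lipschitz, then $E_\nu f(\varepsilon)^2\le2Ef(Cg)^2+C\ell^2(H+1)$. In particular, $E_\nu|B\varepsilon|^2\le C(\|B\|_F^2+\|B\|^2(H+1))$ for every matrix $B$.*

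*Proof.* We use the inequality $E_\nu\Phi\le H+\ln E_Pe^\Phi$.

In (i), the exponential of the sum has $P$-mean $1$. The second bound follows on replacing $\theta$ by $s\theta$, using (3) and optimizing over $s$. Statement (ii) follows in the same way from $\ln Ee^{s(\varepsilon_1^2-1)}\le Cs^2$ for $|s|\le1/C$.

For (iii), note that $\varepsilon_1$ is dominated in the convex order by $C_0g_1$ for some $C_0$. Indeed, symmetrization and comparison of tails dominate it by $C(g_1+\operatorname{sgn}g_1)$, and $\operatorname{sgn}g_1$ is a multiple of $E(g_1\mid\operatorname{sgn}g_1)$. Apply this domination coordinatewise to $e^{\beta f^2}$ with $\beta=(8C_0^2\ell^2)^{-1}$. Gaussian concentration then gives $\ln E_Pe^{\beta f^2}\le2\beta Ef(C_0g)^2+1$. $\square$

**Lemma 2.** *Let $\Sigma=I+W$ be symmetric with eigenvalues in $[1/K,K]$. Write $\Sigma=(D+R)(D+R)^\top$, where $D=\operatorname{diag}(D_i)$ is positive and $R$ is strictly lower triangular. Then $\|R\|\le2\sqrt K$, and the $i$th row and the $i$th column of $R$ have length at most $2K^{5/2}|W_i|$. Moreover,*
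$$D_i^2-1=W_{ii}-|R_i|^2,\qquad \sum_i(D_i^2-1)\ge\ln\det\Sigma .$$

*Proof.* Let $s$ be the part of the $i$th column of $\Sigma$ above the diagonal, so that $|s|\le|W_i|$. Being a Schur complement, $D_i^2$ lies in $[1/K,K]$. In block notation,
$$|R_i|^2=s^\top\Sigma_{<i,<i}^{-1}s,\qquad D_iR_{>i,i}=\Sigma_{>i,i}-\Sigma_{>i,<i}\Sigma_{<i,<i}^{-1}s.$$
This gives the bounds on rows and columns. The rest follows from $\|D+R\|\le\sqrt K$ and $\det\Sigma=\prod D_i^2$. $\square$

Now let $A=A(n)$ be any symmetric $n\times n$ matrices, let $b=b(n)\in\mathbb R^n$, and put
$$q(u)=u^\top Au+2\langle b,u\rangle,\qquad Q=q(\varepsilon)-\operatorname{tr}A .$$
Let $h=h_n\to\infty$ and assume that
$$\|A\|=O(1),\qquad \|A\|_F^2+|b|^2=O(h),\tag{5}$$
$$\max_i|A_i|\to0,\qquad \sum_iA_{ii}^2+\max_ib_i^2=o(h).\tag{6}$$
For $b=0$, condition (5) is only a normalization. If $t$ is any deviation and $h$ is its Hanson–Wright exponent, then $(h/t)A$ satisfies (5), and the deviation becomes $h$. For $A\ge0$ with $\|A\|=O(1)$ and $\operatorname{tr}A=O(h)$, all the conditions on $A$ follow from $\max A_{ii}\to0$.

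For an integer $k\ge0$, let $A'$ be obtained from $A$ by setting to zero its $k$ largest positive eigenvalues (all of them if there are fewer). Put $A''=A-A'$. For $\lambda\ge0$ let
$$\psi_k(\lambda)=-\tfrac12\ln\det(I-\lambda A')-\tfrac\lambda2\operatorname{tr}A',$$
with $\psi_k(\lambda)=\infty$ unless $\lambda A'<I$. This function is convex and nondecreasing, and $\psi_k(0)=0$. Define
$$G_k(y)=\sup_{\lambda\ge0}\Big\{\frac{\lambda y}2-\psi_k(\lambda)\Big\},\qquad \mathcal I_k(t)=\inf_{u\in\mathbb R^n}\big\{L(u)+G_k(t-q(u))\big\}.\tag{7}$$
Thus $G_k$ is the Chernoff exponent of the centered Gaussian form $g^\top A'g$. The top eigenvalues are left to the term $L(u)$, because a very large deviation along one eigenvector need not have a Gaussian cost. The function $\mathcal I_k(t)$ is nondecreasing in both $k$ and $t$. Put
$$\underline J(x)=\inf_{\kappa>0}\liminf_{n\to\infty}\frac{\mathcal I_{\lceil\kappa h\rceil}(xh)}h,\qquad \overline J(x)=\inf_{\kappa>0}\limsup_{n\to\infty}\frac{\mathcal I_{\lceil\kappa h\rceil}(xh)}h .$$

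**Theorem 1.** *Under (3), (5) and (6), for every $x>0$,*
$$\underline J(x-)\le\liminf_{n\to\infty}\frac{-\ln P\{Q\ge xh\}}h\le\limsup_{n\to\infty}\frac{-\ln P\{Q\ge xh\}}h\le\overline J(x+).\tag{8}$$

By Helly's theorem, every subsequence has a further subsequence along which the two outer terms agree for all but countably many $x$. So (8) identifies every limiting exponent, except at its jumps.

*Proof.* Throughout, $k=\lceil\kappa h\rceil$, and $0<\delta<1$ is a small parameter. Constants denoted by $C$ do not depend on $\delta$ or $n$. The symbols $O$ and $o$ refer to $n\to\infty$ with all parameters fixed.

We begin with the left inequality. Put $H_0=-\ln P\{Q\ge xh\}$ and pass to a subsequence realizing the lower limit. We may assume that $H_0\le\ell h$ for a constant $\ell$. Fix $x'<x$ and put $\bar\lambda=2(\ell+2)/(x-x')$. It suffices to find, for each small $\delta$, a number $\kappa\le1$ such that $\mathcal I_k(x'h)\le H_0+C\delta h$ for large $n$.

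*Step 1: triangular matrices.* The rows of $A'$ and $A''$ are no longer than those of $A$, because $(A')^2+(A'')^2=A^2$. Also $A''\ge0$, so
$$\sum_i(A''_{ii})^2\le\max_i|A_i|\operatorname{tr}A''=o(h).$$
Hence $A'$ satisfies (5) and (6).

Call $\lambda$ *admissible* if it is a multiple of $\delta$ in $[0,\bar\lambda]$ and $\lambda A'\le(1-\delta)I$. For each admissible $\lambda$, factor $I-\lambda A'$ as in Lemma 2 and put $F=-DR^\top$. This matrix is strictly upper triangular, and Lemma 2 gives
$$\begin{gathered}\|F\|=O(1),\qquad\|F\|_F^2=O(h),\qquad\sum_i|F_i|^4=o(h),\\ \max_i|D_i^2-1|\to0,\qquad\sum_i(D_i^2-1)^2=o(h).\end{gathered}\tag{9}$$
The constants in the two $O$-bounds do not depend on $\kappa$.

*Step 2: localization.* Let $\Pi$ be the orthogonal projection onto the span of the range of $A''$ and of all right singular vectors of the matrices $F$ with singular value above $\delta$. Then $\|F(I-\Pi)\|\le\delta$. Also $\operatorname{rank}\Pi=O(h)$, with a constant independent of $\kappa$.

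Draw $\varepsilon$ from $P(\,\cdot\mid Q\ge xh)$ and observe $Z=\tau\Pi\varepsilon+g$, where $\tau>0$. Let $\nu_Z$ be the conditional law of $\varepsilon$, and let $\xi=\varepsilon-E(\varepsilon\mid Z)$.

Since $\nu_Z$ is carried by $\{Q\ge xh\}$, we have $H(\nu_Z)-H_0\ge0$. The mean of this difference is the mutual information of $\varepsilon$ and $Z$. It is at most $\frac12\tau^2E|\Pi\varepsilon|^2$, and $E|\Pi\varepsilon|^2=O(h)$ by Lemma 1(iii).

Next, $\tau\Pi\xi=E(g\mid Z)-g$. Therefore, for every fixed vector $c$,
$$E\langle c,\Pi\xi\rangle^2\le\tau^{-2}|c|^2,\qquad E\langle c,\Pi\xi\rangle^4\le48\tau^{-4}|c|^4 .$$
It follows that $E\,\xi^\top A''\xi\le\tau^{-2}k\|A\|$ and, by (9), that $E\sum_F\sum_i(F\Pi\xi)_i^4=o(h)$.

Choose first $\tau$ and then $\kappa$ sufficiently small. Markov's inequality, applied to these three nonnegative quantities, gives a value of $Z$ for which $\nu=\nu_Z$ satisfies $\nu\{Q\ge xh\}=1$ and
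$$H(\nu)\le H_0+\delta h,\qquad E_\nu\xi^\top A''\xi\le\delta h,\qquad E_\nu\sum_i(F\Pi\xi)_i^4=o(h)\ \text{ for all }F.\tag{10}$$
From now on $\nu$ is fixed, $m$ is its mean, and $\xi=\varepsilon-m$. By Lemma 1, $|m|^2\le Ch$. Since $E_\nu Q\ge xh$ and $\operatorname{tr}A''\ge0$,
$$y:=E_\nu\xi^\top A'\xi-\operatorname{tr}A'\ge xh-q(m)-\delta h.\tag{11}$$

*Step 3: truncation.* Fix an admissible $\lambda$ and put $\phi=F\xi$. By (9) and Lemma 1, $E_\nu|\phi|^2=O(h)$. With $F'=F(I-\Pi)$, write
$$\phi=F\Pi\xi+F'\varepsilon-F'm.$$
Let $\rho_\eta$ denote the Euclidean distance to the cube $[-\eta,\eta]^n$, so that $\rho_\eta(z)^2\le\eta^{-2}\sum z_i^4$. We treat the three terms in turn.

By (10), $E_\nu\rho_\eta(F\Pi\xi)^2\le\eta^{-2}o(h)$. The function $\rho_\eta(F'\,\cdot)$ is convex and $\delta$-Lipschitz, and $|F'_i|\le|F_i|$. So Lemma 1(iii) and (9) give $E_\nu\rho_\eta(F'\varepsilon)^2\le\eta^{-2}o(h)+C\delta^2h$. Finally, $|F'm|^2\le C\delta^2h$.

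Let $\eta=\eta_n\to0$ slowly enough, and let $\bar\phi$ be the coordinatewise truncation of $\phi$ to $[-2\eta,2\eta]$. Then
$$E_\nu|\phi-\bar\phi|^2\le C\delta^2h+o(h).\tag{12}$$

*Step 4: the entropy bound.* Let $S=\{i:|m_i|>\sqrt\eta\}$, so that $|S|\eta^2=o(h)$. For $i\in S$, choose a constant $\theta_i$ with $\theta_im_i-\Lambda(\theta_i)\ge\Lambda^*(m_i)-1/n$. For $i\notin S$, put $\theta_i=m_i+\bar\phi_i$.

Lemma 1(i) applies because $F$ is strictly upper triangular. Outside $S$, the $\theta_i$ are uniformly small and their squares have total mean $O(h)$. So by (4) and $E_\nu\xi=0$,
$$H(\nu)\ge L(m)+E_\nu\sum_{i\notin S}\big(\bar\phi_i\xi_i-\tfrac12\bar\phi_i^2\big)-o(h).$$

Put $\chi_i=\phi_i-\bar\phi_i1\{i\notin S\}$. By (12), $E_\nu|\chi|^2\le C\delta^2h+o(h)$. The second bound of Lemma 1(i), together with $|m|^2\le Ch$, gives $|E_\nu\langle\chi,\xi\rangle|\le C\delta h+o(h)$. Hence
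$$H(\nu)\ge L(m)+E_\nu\big(\langle\phi,\xi\rangle-\tfrac12|\phi|^2\big)-C\delta h-o(h).$$

The factorization of $I-\lambda A'$ says that
$$2\langle\phi,\xi\rangle-|D^{-1}\phi|^2=\lambda\,\xi^\top A'\xi+\sum_i(D_i^2-1)\xi_i^2 .$$
By (9), replacing $D^{-1}\phi$ by $\phi$ changes the mean by $o(h)$. By (9), Lemma 1(ii) and $|m|^2\le Ch$, the last sum has mean $\sum(D_i^2-1)+o(h)$. By Lemma 2, this is at least $\ln\det(I-\lambda A')+o(h)$. Thus, for every admissible $\lambda$,
$$H(\nu)\ge L(m)+\frac{\lambda y}2-\psi_k(\lambda)-C\delta h-o(h).\tag{13}$$

*Step 5: optimization over $\lambda$.* If $\lambda\le\bar\lambda$ and $\psi_k(\lambda)<\infty$, there is an admissible $\lambda'$ with $0\le\lambda-\lambda'\le\delta(\bar\lambda+1)$. Since $\psi_k$ is nondecreasing and $|q(m)|\le Ch$, relations (10), (11) and (13) give, for large $n$,
$$L(m)+\frac\lambda2\big(xh-q(m)\big)-\psi_k(\lambda)\le H_0+C\delta h,\qquad0\le\lambda\le\bar\lambda .$$
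Let $C\delta\le1$. By the choice of $\bar\lambda$, the concave function $\frac\lambda2(x'h-q(m))-\psi_k(\lambda)$ is negative at $\bar\lambda$. It vanishes at $0$, so it is negative beyond $\bar\lambda$. Therefore
$$L(m)+G_k(x'h-q(m))\le H_0+C\delta h,$$
which proves the left inequality.

We turn to the right inequality. Fix $\kappa>0$ and $x'>x$ such that $\mathcal I_k(x'h)=O(h)$. Choose $u$ with
$$L(u)+G_k(y)\le\mathcal I_k(x'h)+1,\qquad y=x'h-q(u).$$
Then $|u|^2+|y|\le Ch$. We will construct $\nu$ with $H(\nu)\le L(u)+G_k(y)+o(h)$ and $\nu\{Q\ge xh\}\to1$. This suffices, because $-\ln P(\mathcal E)\le(H(\nu)+\ln2)/\nu(\mathcal E)$ for every event $\mathcal E$.

*Step 6: the covariance.* Let $\mathcal D(\Sigma)=\frac12(\operatorname{tr}\Sigma-n-\ln\det\Sigma)$ be the entropy of $N(0,\Sigma)$ relative to $N(0,I)$. We claim that there is a matrix $\Sigma$, with eigenvalues in $[1/K,K]$ for some $K=K(\delta,\kappa)$, such that
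$$(\Sigma-I)^2\le K^2A^2,\qquad\mathcal D(\Sigma)\le G_k(y),\qquad\operatorname{tr}A(\Sigma-I)\ge y-C\delta h.\tag{14}$$

If $y\le0$, take $\Sigma=I$. Otherwise let $a$ be the positive part of the top eigenvalue of $A'$, and let $\lambda$ maximize $\lambda y/2-\psi_k(\lambda)$ over $0\le\lambda\le\min(1/\delta,(1-\delta)/a)$. Put $\Sigma'=(I-\lambda A')^{-1}$ and
$$y'=\operatorname{tr}A(\Sigma'-I)=2\psi_k'(\lambda)\in[0,y].$$
A direct computation gives
$$\mathcal D(\Sigma')+\frac\lambda2(y-y')=\frac{\lambda y}2-\psi_k(\lambda)\le G_k(y).$$
If $y'=y$, or if $\lambda=1/\delta$, then $\Sigma=\Sigma'$ satisfies (14).

In the remaining case, $\lambda=(1-\delta)/a<1/\delta$, and the $k$ removed eigenvalues are at least $a>\delta(1-\delta)$. Add to $\Sigma'$ the projection onto their eigenvectors, multiplied by $\lambda(y-y')/k=O(1)$. This raises $\mathcal D$ by at most $\frac\lambda2(y-y')$, and it raises $\operatorname{tr}A\Sigma$ by at least $(1-\delta)(y-y')$. So (14) holds again.

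*Step 7: the measure.* Take $r=r_n\to0$ with $r>0$ and $|A_i|\le r$ for all $i$. Put $\eta=r^{1/3}$ and $S=\{i:|u_i|>\eta\}$, so that $|S|=O(hr^{-2/3})$.

Let $\tilde\Sigma$ agree with $\Sigma$ on $S^c\times S^c$ and with $I$ elsewhere. Passing to a marginal decreases relative entropy, so $\mathcal D(\tilde\Sigma)\le\mathcal D(\Sigma)$. Also $|\operatorname{tr}A(\Sigma-\tilde\Sigma)|\le2Kr^2|S|=o(h)$.

Factor $\tilde\Sigma=(D+R)(D+R)^\top$. The matrix $R$ is supported on $S^c\times S^c$, and Lemma 2 gives
$$\|R\|_F^2\le2\mathcal D(\Sigma),\qquad\max_i\big(|R_i|+|D_i-1|\big)=O(r),\qquad\sum_i(D_i^2-1)^2=O(h).\tag{15}$$

Whenever $\Lambda^*(s)<\infty$, there is a law $P_s$ with mean $s$ and entropy $\Lambda^*(s)$ relative to the error law. It is an exponential tilt, or a point mass at an end of the support. For small $s$, it has variance $1+O(|s|)$ and a bounded fourth moment.

Define $\nu$ as follows.

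- For $i\in S$, draw $\varepsilon_i$ from $P_{u_i}$, independently of all other coordinates. Put $\omega_i=\varepsilon_i-u_i$ and $\zeta_i=0$.
- For $i\notin S$, in increasing order, let $\phi_i=(R\zeta)_i$ and let $\bar\phi_i$ be its truncation to $[-\eta,\eta]$. Draw $\varepsilon_i$ from $P_{u_i+\bar\phi_i}$. Put $\zeta_i=\varepsilon_i-u_i-\bar\phi_i$ and $\omega_i=0$.

On $S$ we set $\phi_i=\bar\phi_i=0$. The $\zeta_i$ are martingale differences, and they are independent of $\omega$. Hence $E_\nu\phi=0$ and $E_\nu|\phi|^2=(1+o(1))\|R\|_F^2$. Burkholder's inequality gives $E_\nu\phi_i^4\le C|R_i|^4$, so $e=\bar\phi-\phi$ satisfies
$$E_\nu|e|^2\le\eta^{-2}\sum_iE_\nu\phi_i^4=o(h).$$
The chain rule for entropy, (4), (14) and (15) now give
$$H(\nu)=\sum_{i\in S}\Lambda^*(u_i)+E_\nu\sum_{i\notin S}\Lambda^*(u_i+\bar\phi_i)=L(u)+\tfrac12\|R\|_F^2+o(h)\le L(u)+G_k(y)+o(h).$$

*Step 8: the value of $Q$.* Write $\varepsilon=u+X+\omega+e$, where $X=(I+R)\zeta$. The covariance of $X$ is bounded in operator norm, so $E_\nu|AX|^2=O(h)$. By Lemma 1, $E_\nu\omega_i^2\le C(1+\Lambda^*(u_i))$. Consequently,
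$$E_\nu|\omega|^2=O(hr^{-2/3}),\qquad E_\nu|A\omega|^2=O(hr^{4/3}),\qquad E_\nu\langle b,\omega\rangle^2=o(h^2).$$

In the expansion of $q(\varepsilon)$, the terms containing $e$, and the term $\omega^\top A(2u+\omega)$, are $o(h)$ in probability by the Cauchy–Schwarz inequality. The terms $\omega^\top AX$ and $\langle Au+b,X\rangle$ have second moment $O(h)$. Thus
$$q(\varepsilon)=q(u)+\zeta^\top B\zeta+o_\nu(h),\qquad B=(I+R)^\top A(I+R).$$

The martingale part of $\zeta^\top B\zeta$ has variance $O(\|B\|_F^2)=O(h)$. Its compensator is
$$\sum_{i\notin S}B_{ii}\big(1+O(|u_i|+|\bar\phi_i|)\big).$$
We have $\sum_i|B_{ii}-A_{ii}|=O(h)$, $\sum_iA_{ii}^2=o(h)$ and $\sum_{i\in S}|B_{ii}|\le r|S|=o(h)$. Since $|u_i|+|\bar\phi_i|\le2\eta$ outside $S$ and $|u|^2+E_\nu|\bar\phi|^2=O(h)$, the compensator is $\operatorname{tr}B+o_\nu(h)$. Finally, by (6) and (15),
$$\operatorname{tr}A\tilde\Sigma-\operatorname{tr}B=\sum_iA_{ii}(D_i^2-1)+2\sum_i(D_i-1)(AR)_{ii}=o(h).$$

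Therefore
$$Q=q(u)+\operatorname{tr}A(\Sigma-I)+o_\nu(h)\ge x'h-C\delta h+o_\nu(h).$$
Taking $C\delta<x'-x$ completes the proof. $\square$

**Corollary 1.** *Assume (3), (5), (6) and $b=0$. If $\lambda=\lambda_n\ge0$ is bounded and $v\lambda A\le I$, then for every $x>0$*
$$P\{Q\ge xh\}\le\exp\{-\lambda xh/2+\psi_0(\lambda)+o(h)\}.$$

*Proof.* We have $L(u)\ge|u|^2/(2v)\ge\lambda q(u)/2$ and $\psi_k\le\psi_0$. Hence $\mathcal I_k(t)\ge\lambda t/2-\psi_0(\lambda)$. Apply Theorem 1 along subsequences on which $\lambda$ and $\psi_0(\lambda)/h$ have limits. $\square$

So the Gaussian Chernoff bound holds asymptotically with the true variance, even for indefinite forms. The constant $v$ only restricts the range of $\lambda$. Corollary 2 below shows that the restriction is sharp.

We now return to the estimator (2), assuming that $N\to\infty$ and $N=o(n)$. We have $dU_{nN}=\varepsilon^\top A\varepsilon$, where from now on
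$$A_{ij}=\frac n{2\pi}\Delta_i\Delta_jK_N(x_i-x_j).$$
Denote $w=(2\pi p)^{-1}$, $w^*=\max w$ and $\operatorname{av}f=(2\pi)^{-1}\int_{-\pi}^\pi f$. For $y\ge0$ put
$$\Gamma(y)=\frac12\sup_{0\le\lambda<1/w^*}\big\{\lambda y+\operatorname{av}\big(\lambda w+\ln(1-\lambda w)\big)\big\}.$$
This function is convex, with slope at most $1/(2w^*)$. It is equivalent to $y^2/(4\operatorname{av}w^2)$ at zero and to $y/(2w^*)$ at infinity. For the uniform design, $\Gamma(y)=\frac12(y-\ln(1+y))$.

Let $\mathcal P$ be the orthogonal projection in $L_2(\mathbb R)$ onto the functions whose Fourier transform $\hat f(\xi)=\int f(s)e^{-2\pi i\xi s}ds$ vanishes outside $[-\frac12,\frac12]$. For $y>0$ define
$$\Psi(y)=\frac1y\inf\Big\{\int_{\mathbb R}\Lambda^*(f(s))\,ds:\ \|\mathcal Pf\|_2^2\ge y\Big\}.$$

**Lemma 3.** *The function $\Psi$ is continuous and nonincreasing, with limits $\Psi(0)=1/2$ and $\Psi(\infty)=1/(2v)$. If $v>1$, then $\Psi(y)>1/(2v)$ for every finite $y$.*

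*Proof.* Replacing $f$ by $f(\cdot/\rho)$ with $\rho>1$ multiplies the integral by $\rho$, and multiplies $\|\mathcal Pf\|_2^2$ by at least $\rho$. So $\Psi$ is nonincreasing. Since $y\Psi(y)$ is nondecreasing, $\Psi$ is continuous. The functions $a1_{[0,l]}$ with $l\to\infty$, together with (4), show that $\Psi\le1/2$ and $\Psi(\infty)\le1/(2v)$.

Suppose $\|\mathcal Pf\|_2^2\ge y$, and put $\varphi=s\sqrt y\,\mathcal Pf/\|\mathcal Pf\|_2$ with $s>0$. Then
$$\int\Lambda^*(f)\ge sy-\int\Lambda(\varphi),\qquad\|\varphi\|_\infty\le s\sqrt y,\qquad\|\varphi'\|_\infty\le\pi s\sqrt y .$$
Taking $s=1$ and $y\to0$ gives $\Psi(0)\ge1/2$. Taking $s=1/v$ gives
$$\int\Lambda^*(f)\ge\frac y{2v}+\int\Big(\frac v2\varphi^2-\Lambda(\varphi)\Big),$$
where the last integrand is nonnegative.

If $v>1$, this integrand is at least $\frac{v-1}4\varphi^2$ wherever $|\varphi|\le\eta$, for some $\eta>0$. Either $|\varphi|\le\eta$ everywhere, or $|\varphi|$ passes from $\eta$ to $\eta/2$ with a bounded derivative. In both cases the integral has a positive lower bound that does not depend on $f$. $\square$

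**Lemma 4.** (a) *The matrix $A\ge0$ has rank at most $d$, and $\|A\|\le w^*+o(1)$. The empirical distribution of its $d$ largest eigenvalues converges to the law of $w$ at a uniform random point. Moreover, $\max_i|A_i|\to0$ and $\sum A_{ii}^2=o(d)$.*

(b) *Let $M_n(z)=\inf\{L(u):u^\top Au\ge z\}$. For every positive sequence $z=o(n)$,*
$$M_n(z)\sim\frac z{w^*}\,\Psi\Big(\frac{zd}n\Big).$$

*Proof.* On the cell $(x_{j-1},x_j]$ we have $\Delta_j\sim2\pi w/n$, uniformly in $j$. For a trigonometric polynomial $\varphi$ of degree at most $N$, let $\tilde\varphi$ equal $\varphi(x_j)$ on the $j$th cell. Bernstein's inequality gives
$$\|\tilde\varphi-\varphi\|_2\le\max_j\Delta_j\,\|\varphi'\|_2\le C(d/n)\|\varphi\|_2.$$

The nonzero eigenvalues of $A$ are those of the form $\frac n{2\pi}\sum\Delta_j^2\varphi(x_j)^2$ on these polynomials. This form equals $\int w\varphi^2+o(\|\varphi\|_2^2)$. By Szegő's theorem [16], the eigenvalues of the Toeplitz form $\int w\varphi^2$ have the stated limiting distribution. Also $A_{ii}=O(d/n)$ and $|A_i|^2\le\|A\|A_{ii}$. This proves (a).

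Let $f\in L_2(-\pi,\pi)$ have cell averages $u_j$, and let $S_N$ be the Fourier partial sum operator. The inner product of $\sum u_j\Delta_jK_N(\cdot-x_j)$ with $\varphi$ is $\langle f,\tilde\varphi\rangle$. Together with Jensen's inequality, this gives
$$\Big\|\sum_ju_j\Delta_jK_N(\cdot-x_j)-S_Nf\Big\|_2\le C\frac dn\|f\|_2,\qquad L(u)\le(1+o(1))\,n\int\Lambda^*(f)\,p.\tag{16}$$
The second relation is an asymptotic equality when $f$ is constant on the cells.

Rescale the circle to length $d$ and put $y=zd/n$. Then $S_N$ becomes the projection $\mathcal P_d$ onto the frequencies $r/d$ with $|r|\le N$, and
$$u^\top Au=\frac nd\big(\|\mathcal P_df\|_2^2+o(\|f\|_2^2)\big).$$

For the lower bound in (b), let $u^\top Au\ge z$ and $L(u)=O(z)$, and let $f$ be the corresponding step function. Then $\|f\|_2^2=O(y)$, $\|\mathcal P_df\|_2^2\ge y-o(y)$ and
$$L(u)\ge(1-o(1))\frac n{dw^*}\int_0^d\Lambda^*(f).$$

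Fix $\rho>1$. Take an even Schwartz function $\vartheta$ with $1_{[-1/2,1/2]}\le\hat\vartheta\le1_{[-\rho/2,\rho/2]}$. Extend $f$ periodically, and put $f_a=f1_{[a,a+d]}$ and $c(s)=\int_0^df(s')f(s'+s)\,ds'$. Then $|c|\le\|f\|_2^2$ and $\int\vartheta c\ge\|\mathcal P_df\|_2^2$. Hence
$$\frac1d\int_0^d\langle f_a,\vartheta*f_a\rangle\,da=\int\vartheta(s)\Big(1-\frac{|s|}d\Big)_+c(s)\,ds\ge y-o(y).$$
So for large $n$ there is an $a$ with $\|\mathcal P[f_a(\cdot/\rho)]\|_2^2\ge y$. It follows that $y\Psi(y)\le\rho\int_0^d\Lambda^*(f)$. Letting $\rho\downarrow1$ proves the lower bound.

For the upper bound, we may assume that $y\to c\in[0,\infty]$. Fix $\delta>0$ and choose $f$ as follows.

- If $0<c<\infty$, take a fixed compactly supported $f$ with $\|\mathcal Pf\|_2^2>c$ and $\int\Lambda^*(f)\le(1+\delta)c\Psi(c)$. By convergence of Riemann sums, $\|\mathcal P_df\|_2\to\|\mathcal Pf\|_2$.
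- If $c=0$, take $f=a1_{[0,l]}$ with $l=\sqrt d$ and $a^2l=(1+\delta)y$.
- If $c=\infty$, take the same $f$ with $a^2l=(1+\delta)y$ and with $a$ fixed so that $\Lambda^*(a)/a^2\le1/(2v)+\delta$.

In the last two cases, $\|\mathcal P_df\|_2^2=a^2(l-O(1))$. In all cases the support has length $o(d)$. So, in the original variable, $f$ can be placed in an interval shrinking to a maximum point of $w$. Its cell averages give the upper bound by (16), on letting $\delta\to0$. $\square$

**Theorem 2.** *Assume (3), $N\to\infty$ and $N=o(n)$. If $t/\sqrt d\to\infty$ and $t=o(n)$, then*
$$-\ln P\{d(U_{nN}-EU_{nN})\ge t\}\sim\min_{0\le z\le t}\Big\{d\,\Gamma\Big(\frac{t-z}d\Big)+\frac z{w^*}\Psi\Big(\frac{zd}n\Big)\Big\}.\tag{17}$$

*Proof.* Passing to subsequences, assume that $t/d\to\gamma$ and $td/n\to c$ in $[0,\infty]$. Since $G_k$ is nondecreasing,
$$\mathcal I_k(xt)=\inf_{0\le z\le xt}\{M_n(z)+G_k(xt-z)\}.$$
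Lemma 4(b) holds for every sequence $z=o(n)$, hence uniformly in $0<z\le xt$. In each of the cases below, Lemma 4(a) gives (5) and (6).

*Case $0<\gamma<\infty$.* Take $h=t$ and fix $\delta>0$. Uniformly in $\lambda\le(1-\delta)/w^*$,
$$\psi_k(\lambda)/d=-\tfrac12\operatorname{av}\big(\lambda w+\ln(1-\lambda w)\big)+O(\kappa)+o(1).$$
For small $\kappa$ and large $n$, the top eigenvalue of $A'$ exceeds $(1-\delta)w^*$. Since $\psi_k$ is nondecreasing, the remaining values of $\lambda$ change $G_k(dy)/d$ by only $O(\delta y)$. Thus $G_k(dy)/d\to\Gamma(y)$ locally uniformly, as $n\to\infty$ and then $\kappa\to0$. It follows that
$$\underline J(x)=\overline J(x)=\min_{0\le z\le x}\big\{\gamma^{-1}\Gamma(\gamma(x-z))+z\Psi(cz)/w^*\big\}.$$
This function is positive and continuous for $x>0$, so Theorem 1 gives (17).

*Case $\gamma=\infty$.* Take $h=t$. For large $n$ we have $A'=0$, so $\mathcal I_k=M_n$ and $\underline J(x)=\overline J(x)=x\Psi(cx)/w^*$. On the right of (17), the first term is $(t-z)/(2w^*)+o(t)$. Since $\Psi$ is nonincreasing and at most $1/2$, the choice $z=t$ is asymptotically optimal.

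*Case $\gamma=0$.* Take $h=t^2/d$ and apply Theorem 1 to $(t/d)A$. The norm of this matrix tends to zero. So its quadratic form is $o(h)$ whenever $L(u)=O(h)$, and $\psi_k(\lambda)/h\to\frac14\lambda^2\operatorname{av}w^2$ for each $\lambda$. Hence $\underline J(x)=\overline J(x)=x^2/(4\operatorname{av}w^2)$. On the right of (17), a minimizer has $z=O(h)=o(t)$, so the minimum is also equivalent to $h/(4\operatorname{av}w^2)$. $\square$

**Corollary 2.** *Assume (3), $N\to\infty$, $N=o(n)$ and $d^2/n\to c\in[0,\infty]$. For $y>0$,*
$$-\frac1d\ln P\{U_{nN}\ge\operatorname{av}w+y\}\to J_c(y):=\min_{0\le z\le y}\Big\{\Gamma(y-z)+\frac z{w^*}\Psi(cz)\Big\},$$
*and for $0<y<\operatorname{av}w$,*
$$-\frac1d\ln P\{U_{nN}\le\operatorname{av}w-y\}\to\frac12\sup_{\lambda\ge0}\big\{\lambda y-\operatorname{av}\big(\lambda w-\ln(1+\lambda w)\big)\big\}.$$
*The function $J_c$ has the following properties.*

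(i) *It coincides with the Gaussian rate $\Gamma$ if and only if $c=0$ or $v=1$.*

(ii) *If $v>1$ and $c=\infty$, it equals $\Gamma$ up to the point $y_*$ at which $\Gamma'=1/(2vw^*)$, and is linear with this slope afterwards. For the uniform design, $y_*=1/(v-1)$.*

(iii) *If $v>1$ and $0<c<\infty$, it is not convex.*

*Proof.* Since $EU_{nN}\to\operatorname{av}w$, the first limit follows from Theorem 2 and continuity. For the second, apply Theorem 1 to $-A$ with $h=d$. No eigenvalue is removed, $u=0$ is optimal in (7), and Lemma 4(a) gives the limit of $G_k$.

If $c=0$ or $v=1$, then $\Psi(cz)\equiv1/2$, and $J_c=\Gamma$ because $\Gamma'\le1/(2w^*)$. Otherwise $J_c(y)/y\to1/(2vw^*)$ as $y\to\infty$, whereas $\Gamma(y)/y\to1/(2w^*)$. This proves (i). Statement (ii) is the explicit minimization with $\Psi\equiv1/(2v)$.

In case (iii), Lemma 3 gives $J_c(y)>J_\infty(y)$ for $y>y_*$. If $J_c$ were convex, its slope would never exceed its asymptotic slope $1/(2vw^*)$. Since $J_c(y_*)\le\Gamma(y_*)$, this would force $J_c\le J_\infty$ beyond $y_*$, a contradiction. $\square$

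Thus the condition $N^2/n\to0$, which appears with an extra logarithm in [1], is the exact boundary beyond which these large deviations depend on the error law.

The full error needs no undersmoothing. If $\mu$ is Lipschitz, (16) gives $\|E\mu_{nN}-S_N\mu\|_2=O(d/n)$. The square root of
$$\frac n{2\pi d}\big(\|\mu_{nN}-\mu\|_2^2-\|\mu-S_N\mu\|_2^2\big)=\frac n{2\pi d}\|\mu_{nN}-S_N\mu\|_2^2$$
then differs from $U_{nN}^{1/2}$ by at most $C\sqrt{d/n}$. So Corollary 2 holds for this quantity as well.

Consider finally the test of the hypothesis $\mu=\mu_0$ that rejects for large values of $W_n=\|\mu_{nN}-E_0\mu_{nN}\|_2^2$, where $E_0$ and $P_0$ refer to the hypothesis. Put
$$\beta(r)=\inf\Big\{\int_{-\pi}^\pi\Lambda^*(f)\,p:\ \|f\|_2^2\ge r\Big\},\qquad r_{\max}=\sup\{r:\beta(r)<\infty\}.$$

**Theorem 3.** *Assume (3), $N\to\infty$ and $N=o(n)$. For $0<r<r_{\max}$,*
$$-n^{-1}\ln P_0\{W_n\ge r\}\to\beta(r).$$
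*If $\mu-\mu_0$ is continuous and $r=\|\mu-\mu_0\|_2^2$ lies in this range, the exact Bahadur slope of the test at $\mu$ is $2\beta(r)$. As $r\to0$, $\ 2\beta(r)\sim r\min p/v$.*

*Proof.* By Lyapunov's convexity theorem, two competitors $f$ can be spliced in any proportion. So $\beta$ is convex, and hence continuous on $(0,r_{\max})$.

Apply Theorem 1 with $h=n$. For large $n$ we have $A'=0$, so $\mathcal I_k=M_n$, and $\operatorname{tr}A=o(n)$. By (16), $M_n(nr/2\pi)/n\to\beta(r)$. The lower bound uses $\|S_Nf\|_2\le\|f\|_2$ for step functions, and the upper bound uses $S_Nf\to f$ for a fixed $f$. This proves the first claim.

Under the alternative, $W_n\to r$ in probability by (16). So $-2n^{-1}$ times the logarithm of the $p$-value converges in probability to $2\beta(r)$.

The last claim follows from (4). For the upper bound, take $f$ equal to a fixed constant on a short interval near a minimum of $p$, and zero elsewhere. $\square$

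The limiting Pitman power found in [1] depends on the errors only through their variance. The Bahadur slope, even at nearby alternatives, is governed by $v$.

**Remark.** Neither condition on $A$ in (6) can be dropped. Take errors equal to $\pm1$. If $A$ is the adjacency matrix of a perfect matching and $h=n$, then $Q\le h$. If $A=n^{-1/4}I$ and $h=\sqrt n$, then $Q=0$. In both examples $\overline J$ is finite everywhere. The results do not cover $N$ proportional to $n$ or errors with heavier than Gaussian tails, and they concern only logarithmic asymptotics.
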